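\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\e}{\varepsilon}
\newcommand{\Halve}{\textup{\textsf{Halve}}}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\prox}{prox}

\title{Strong convergence and the optimal rate along the trajectory\\
for explicit methods with Tikhonov regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} Dynamical systems with Tikhonov regularization converge strongly to the minimal norm zero of a monotone operator, and the residual along their trajectories can decay almost like $t^{-2}$. We determine how much of this survives when the operator can only be evaluated, one point at a time, and the residual is measured at every point of evaluation. We consider Lipschitz angle-bounded operators, which include the gradients of smooth convex functions and the $n$-cyclically monotone Lipschitz operators with $n\ge3$. For this class the optimal rate is $1/(k\sqrt{\log k})$. We construct an explicit method whose residuals and velocities decay at this rate and whose whole trajectory converges strongly to the minimal norm solution. Conversely, for every deterministic method and every faster rate there is a single smooth convex function on which the rate fails, whatever the constant. As an application we obtain the optimal rate for the feasibility measure along dual methods for linearly constrained problems.

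\section{Introduction}

Let $\HH$ be a real Hilbert space and let $A:\HH\to\HH$ be monotone and $L$-Lipschitz. We are concerned with the equation
\begin{equation}\label{ME}\tag{ME}
Ax=0.
\end{equation}
Its solution set $S$ is supposed to be nonempty, and $x^*$ denotes the element of $S$ of minimal norm.

Csetnek and L\'aszl\'o \cite{CL} attached to \eqref{ME} the system
\begin{equation}\label{DS}\tag{DS}
\ddot x(t)+\frac{\alpha}{t^q}\dot x(t)+\beta t^q\frac{d}{dt}A(x(t))+\Big(1-\frac{\gamma}{t^s}\Big)A(x(t))+\frac{c}{t^{2q+s}}x(t)=0 .
\end{equation}
It is designed to combine three properties. The operator enters by forward evaluations only, the trajectory converges strongly to $x^*$, and the residual and the velocity decay fast along this same trajectory. For suitable parameters their rates are $\|A(x(t))\|=\mathcal O(t^{-(1+5q)/3})$ and $\|\dot x(t)\|=\mathcal O(t^{-(1+2q)/3})$, where $q<1$ can be close to $1$. A rate in continuous time can, however, be changed by rescaling the time, see \cite{BN}. We therefore ask for the best rate at which an algorithm can have the three properties.

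By an \emph{explicit method} we mean a deterministic rule which starts at $x_0=0$ and computes $x_k$ from $Ax_0,\dots,Ax_{k-1}$. Its \emph{trajectory} $(x_k)$ consists of all the points at which $A$ is evaluated, auxiliary points included. This is the situation of \eqref{DS}, where the curve on which $A$ is evaluated is also the curve on which the rates hold.

Let us recall what is known about rates along the trajectory. The explicit Fast OGDA method \cite{BCN} has residual $o(1/k)$ and converges weakly. The anchored extragradient method of \cite{BCh} has residual $\mathcal O(1/k)$ and converges strongly. For cocoercive operators, the rate $o(1/k)$ has recently been combined with strong convergence to $x^*$ in \cite{ZZZ}. For the gradient of a convex function $f$, Nesterov's method and the related methods with Hessian damping satisfy $\sum_k k^2\|\nabla f(x_k)\|^2<+\infty$, see \cite{SDJS,ACFR}, which again gives $o(1/k)$ along the trajectory. None of these results provides a definite rate beyond $1/k$.

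Much more is possible at selected points. For gradients one can reach the order $k^{-2}$ at an index $k$ fixed in advance \cite{KF,NGGD}, and the role of the fixed horizon is discussed in \cite{DW}. Thus, already in convex minimization, the optimal rate along the trajectory was only known to lie between $1/k$ and $1/k^2$, as far as we are aware. This is the range swept by the fast rates of \eqref{DS}.

Some assumption beyond monotonicity is needed, since the worst-case order $1/k$ cannot be improved for cocoercive operators, even at selected points \cite{PR}. We use a classical one \cite{BB,BH}. The operator $A$ is \emph{$\sigma$-angle-bounded} if
\begin{equation}\label{AB}\tag{AB}
\<Ax-Az,z-y\>\le\sigma\<Ax-Ay,x-y\>\qquad\text{for all }x,y,z\in\HH .
\end{equation}
For $\sigma=1$ this is $3$-cyclic monotonicity. Hence \eqref{AB} holds for gradients of convex functions and for all $n$-cyclically monotone operators with $n\ge3$. It also holds, with $\sigma=\ell^2/(4\mu^2)$, for $A=T^*\circ F\circ T$, where $T$ is bounded and linear and $F$ is $\mu$-strongly monotone and $\ell$-Lipschitz. In general such an operator has no potential and is not strongly monotone.

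Our contributions are the following.
\begin{itemize}
\item For Lipschitz angle-bounded operators we construct an explicit method whose trajectory converges strongly to $x^*$ and satisfies
\[
\|Ax_k\|=\mathcal O\Big(\frac1{k\sqrt{\log k}}\Big),\qquad \|x_k-x_{k-1}\|=\mathcal O\Big(\frac1{k\sqrt{\log k}}\Big)
\]
(Theorem \ref{upper}). To our knowledge this is new even for gradients.
\item We prove that this residual rate is optimal in infinite dimension. For every explicit method and every positive sequence $r_k=o(1/(k\sqrt{\log k}))$ there is a smooth convex function with $\|\nabla f(x_k)\|\ne\mathcal O(r_k)$ (Theorem \ref{lower}). In particular, no explicit discretization of \eqref{DS}, or of any other system, has a rate $\mathcal O(k^{-1-\delta})$ with $\delta>0$ along its trajectory, even if the constant may depend on the problem.
\item In Section \ref{sec:appl} we transfer both results to linearly constrained optimization (Theorem \ref{appl}).
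\end{itemize}

The logarithm has a geometric explanation. A step into unexplored territory may run into a steep wall, so a method with residuals at most $r_k$ can advance only at a speed of order $r_k$. On the other hand, halving the residual $n$ times may require $n$ orthogonal moves of length $n^{-1/2}$, whose directions are revealed one after the other. This forces $r_1+\dots+r_N\gtrsim\sqrt{\log N}$. Our method travels at this speed limit, and it uses acceleration to gain enough time for the long moves. We count evaluations of $A$ only. The method is nested, it stores past values of $A$, and its constants have not been optimized.

Several tools are borrowed. The outer loop is the anchored proximal point method of \cite{KT,Xu}. The inner loop is built on the convolution weights of fractional calculus \cite{Lu}. For linear problems, acceleration by fractional dynamics was studied in \cite{ZH}, and acceleration for nonsymmetric operators in \cite{Az}. We analyze the inner loop with a multiplier in the spirit of \cite{ZF,LRP} and with the homotopy argument of \cite{MR}. The lower bound uses a resisting oracle for smoothed maxima of affine functions \cite{NY,GN}. That a long step can be punished at the very next iterate was observed, for gradient descent, in \cite{KS}.

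\section{Convergence analysis}

In this section $A$ is $L$-Lipschitz and satisfies \eqref{AB}, without loss of generality with $\sigma\ge1$. The letters $c$ and $C$ stand for positive constants which depend only on $\sigma$ and may change from line to line.

The choice $z=y+(Ax-Ay)/(2L)$ in \eqref{AB} gives $\|Ax-Ay\|^2\le4\sigma L\<Ax-Ay,x-y\>$. In all constructions and proofs of this section we replace $A$ by $A/(4\sigma L)$. Then both $A$ and $\id-A$ are nonexpansive.

For $\lambda>0$ put $G_\lambda=\id+\lambda A$. This map is bijective by Minty's theorem \cite{BC}, and monotonicity gives
\begin{equation}\label{minty}
\|x-y\|^2+\lambda^2\|Ax-Ay\|^2\le\|G_\lambda x-G_\lambda y\|^2 .
\end{equation}
The equation $G_\lambda x=z$ is the Tikhonov regularization of \eqref{ME} with parameter $1/\lambda$ and centre $z$. We call $\|G_\lambda x-z\|$ the \emph{defect} of $x$. A \emph{basic step} for this equation is
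\begin{equation}\label{basic}
x^+=x-\frac{G_\lambda x-z}{1+\lambda}=\frac{z+\lambda(x-Ax)}{1+\lambda}.
\end{equation}
The map $x\mapsto x^+$ is a contraction with constant $\lambda/(1+\lambda)$, so each step multiplies the defect by at most this factor. If $\lambda$ is an integer, then $\lambda$ basic steps at least halve the defect.

A \emph{walk} from a point $\xi$ is a finite piece of trajectory starting at $\xi$, with one evaluation of $A$ per step. It has \emph{size} at most $\rho$ if all its steps have length at most $\rho$ and all its points satisfy $\|Ax-A\xi\|\le\rho$. By \eqref{minty} and \eqref{basic}, any number of basic steps from a point with defect $D$ form a walk of size at most $2D/\lambda$.

The next proposition is the core of the construction. It says that the defect can be halved much faster, in a time which is essentially distance divided by speed. Powers of two include $1$.

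\begin{proposition}\label{halve}
There are constants $\gamma\in(0,1)$ and $C_0$, depending only on $\sigma$, and an explicit procedure $\Halve(\Lambda,z,\rho)$ with the following property. Let $\Lambda$ be a power of two, $\rho>0$, $z,\xi_0\in\HH$ and $b=z-G_\Lambda\xi_0$. Started at $\xi_0$, the procedure generates a walk of size at most $\rho+2\|b\|/\Lambda$, with at most
\[
C_0\Big(\frac{\|b\|}{\rho}+\Lambda^\gamma\Big)
\]
steps, whose last point $x$ satisfies $\|G_\Lambda x-z\|\le\|b\|/2$.
\end{proposition}

We prove it in Subsections \ref{sec:frac} and \ref{sec:halve}. Fix $\beta=(1+\gamma)/2$ and $\e=1-\beta$. Our method is the following.

\begin{mdframed}
\textbf{Algorithm.} Choose $R>0$ and put $v_0=0$. In stage $j=1,2,\dots$ let $\Lambda=2^j$ and
\[
z_j=\frac{j}{j+1}v_{j-1},\qquad b_j=z_j-G_\Lambda v_{j-1},\qquad \eta_j=\frac{7R}{\e\sqrt j},\qquad m_j=1+\Big\lfloor\frac{\|b_j\|}{\eta_j}\Big\rfloor .
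\]
The stage starts at $v_{j-1}$ and consists of $m_j$ rounds. If its $l$-th round is the $i$-th round since the start of the algorithm, put
\[
z=G_\Lambda v_{j-1}+\frac{l}{m_j}b_j,\qquad \rho_i=\eta_j2^{-\beta i}.
\]
In this round, repeat the current point once and then apply $\Halve(\Lambda,z,\rho_i)$ until the current point $x$ satisfies $\|G_\Lambda x-z\|\le2^{-j}R$. The last point of the stage is $v_j$. The trajectory $(x_k)$ is the concatenation of all these walks.
\end{mdframed}

Thus $v_j$ is an approximate solution of $2^jAv+\frac{j}{j+1}(v-v_{j-1})+\frac1{j+1}v=0$. The last term is the Tikhonov term which selects $x^*$.

\begin{theorem}\label{upper}
Let $A$ be $L$-Lipschitz and $\sigma$-angle-bounded, and let $R\ge\|x^*\|$. Then the trajectory of the algorithm has the following properties, with $C$ depending only on $\sigma$.
\begin{itemize}
\item[(i)] $x_k$ converges strongly to $x^*$.
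\item[(ii)] $\displaystyle\|Ax_k\|\le\frac{CLR}{k\sqrt{\log(k+1)}}$ for every $k\ge1$.
\item[(iii)] $\displaystyle\|x_k-x_{k-1}\|\le\frac{CR}{k\sqrt{\log(k+1)}}$ for every $k\ge1$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{The endpoints of the stages.} Put $d_j=\|v_j-x^*\|$ and $g_j=2^jAv_j$, so that $d_0,\|g_0\|\le R$ and
\begin{equation}\label{bj}
b_j=-\frac{v_{j-1}}{j+1}-2g_{j-1}.
\end{equation}
By \eqref{minty},
\[
d_j^2+\|g_j\|^2\le\big(\|z_j-x^*\|+2^{-j}R\big)^2,\qquad\text{where}\quad z_j-x^*=\frac{j}{j+1}(v_{j-1}-x^*)-\frac{x^*}{j+1}.
\]
Induction gives $d_j,\|g_j\|\le(2-2^{-j})R$. In particular $\|z_j-x^*\|\le2R$, $\|v_j\|\le3R$ and $\|b_j\|\le6R$. We estimate $\|z_j-x^*\|^2$ both by convexity and by the inequality $\|u+v\|^2\le\|u\|^2+2\<v,u+v\>$. With $\theta_j=\min\{R^2,2\<x^*,x^*-z_j\>\}$ we obtain
\[
(j+1)\big(d_j^2+\|g_j\|^2\big)\le jd_{j-1}^2+\theta_j+5(j+1)2^{-j}R^2,
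\]
and therefore
\begin{equation}\label{sum}
(J+1)d_J^2+\sum_{j=1}^J(j+1)\|g_j\|^2\le R^2+\sum_{j=1}^J\big(\theta_j+5(j+1)2^{-j}R^2\big).
\end{equation}
We have $Av_j\to0$ and $z_j-v_{j-1}\to0$. Since $A$ is maximally monotone, all weak cluster points of $(z_j)$ lie in $S$. As $x^*$ is the projection of $0$ onto $S$, it follows that $\limsup_j\theta_j\le0$. Dividing \eqref{sum} by $J+1$ and using \eqref{bj}, we get
\begin{equation}\label{vconv}
v_j\to x^*,\qquad g_j\to0,\qquad b_j\to0 .
\end{equation}

\emph{The number of rounds.} Since $(j+1)2^{-j}\le1$, inequality \eqref{sum} also yields $\sum_{j=1}^Jj\|g_{j-1}\|^2\le6JR^2$. By \eqref{bj} and the Cauchy--Schwarz inequality,
\begin{equation}\label{length}
\sum_{j=1}^J\sqrt j\,\|b_j\|\le\Big(\frac32+2\sqrt6\Big)JR\le7JR .
\end{equation}
Hence $m_1+\dots+m_J\le(1+\e)J$. If round $i$ belongs to stage $j$, then
\begin{equation}\label{ij}
j\le i\le(1+\e)j .
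\end{equation}
As $\beta(1+\e)=1-\e^2$, this implies $2^{-j}R\le C\rho_i$.

\emph{The points of one round.} Consider round $i$, in stage $j$. It starts with a defect of at most $\eta_j+2^{-j}R\le2\eta_j$. So it contains at most $j+C$ calls of $\Halve$, and their initial defects add up to at most $4\eta_j$. By Proposition \ref{halve} the number of its steps is at most
\begin{equation}\label{roundcost}
1+C_0\Big(\frac{4\eta_j}{\rho_i}+(j+C)2^{\gamma j}\Big)\le C2^{\beta i}.
\end{equation}
The starting point $x$ of the round, and of each call, satisfies $\|G_\Lambda x-G_\Lambda v_{j-1}\|\le\|b_j\|+2\eta_j$. By \eqref{minty},
\begin{equation}\label{start}
\|x-v_{j-1}\|\le\|b_j\|+2\eta_j,\qquad\|Ax\|\le C2^{-j}R\le C\rho_i .
\end{equation}
Each call has size at most $\rho_i+4\eta_j2^{-j}\le C\rho_i$. Consequently every $x_k$ generated in this round satisfies
\[
\|Ax_k\|+\|x_k-x_{k-1}\|\le C\rho_i\le\frac{CR}{2^{\beta i}\sqrt i}.
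\]
Summing \eqref{roundcost} over the rounds gives $k\le C2^{\beta i}$, hence $k\sqrt{\log(k+1)}\le C2^{\beta i}\sqrt i$. This proves (iii) and, after undoing the normalization, (ii).

Finally, the steps of the round have total length at most $C2^{\beta i}\rho_i=C\eta_j$. With \eqref{start} we get $\|x_k-v_{j-1}\|\le\|b_j\|+C\eta_j$, and (i) follows from \eqref{vconv}.
\end{proof}

\begin{remark}\label{noR}
No bound on $\|x^*\|$ is needed for the asymptotic statements. Take any $R>0$, put $\bar R=\max\{R,\|x^*\|\}$, and in the definition of $\eta_j$ replace $R$ by
\[
R_j=\max\Big\{R,\ \max_{J\le j}\frac1J\sum_{l=1}^J\sqrt l\,\|b_l\|\Big\}.
\]
The proof up to \eqref{length} holds with $\bar R$ in place of $R$, so $R_j$ increases to a limit $R_\infty\le7\bar R$. Since $R_j\ge R_\infty/2$ eventually, we have $\sum_{j\le J}\|b_j\|/\eta_j\le\frac27\e J+\mathcal O(1)$. Thus \eqref{ij} holds for all large $j$. The rest of the proof gives (i), and it gives (ii) and (iii) with constants which depend on the problem.
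\end{remark}

\subsection{An inertial scheme of fractional order}\label{sec:frac}

We reduce the equation $G_\Lambda x=z$ to $\mathcal O(K^{1/p})$ equations governed by $G_{\Lambda/K}$, for some $p>1$. The scheme is a discrete version of $(\frac{d}{dt}+\delta)^px+Ax=w$, with a slowly varying right-hand side. For $p=2$ this would be an inertial system whose damping $2\delta$ is tied to its Tikhonov parameter $\delta^2$.

For $u\in\ell^2=\ell^2(\mathbb Z;\HH)$ we write $\hat u(\omega)=\sum_ku_ke^{-ik\omega}$ for $|\omega|\le\pi$, and $(\Delta u)_k=u_k-u_{k-1}$. If $P$ is a bounded function with $P(-\omega)=\overline{P(\omega)}$, then $Pu$ denotes the sequence with transform $P\hat u$. By Parseval's identity, $\<u,Pu\>=\frac1{2\pi}\int\re P\,\|\hat u\|^2$. For $\delta\in(0,1)$ and $p>1$ let
\[
H(\omega)=\big(1-(1-\delta)e^{-i\omega}\big)^{-p}=\sum_{k\ge0}h_ke^{-ik\omega}.
\]
Then $h_0=1$, $h_k\ge0$, $H(0)=\delta^{-p}$ and $|H(\omega)|\asymp(\delta+|\omega|)^{-p}$.

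\begin{lemma}\label{mult}
There are $p\in(1,5/4]$ and a continuous function $M$, both depending only on $\sigma$, such that $|M(\omega)|\asymp|\omega|^p$ and the following statements hold.
\begin{itemize}
\item[(i)] If $X\in\ell^2$, $\xi_0\in\HH$, $\lambda>0$ and $u_k=\lambda(A(\xi_0+X_k)-A\xi_0)$, then $\<u,MX\>\ge0$.
\item[(ii)] $\re M\ge0$, and $\re(MH)\ge c|MH|$ for every $\delta\in(0,1)$.
\end{itemize}
\end{lemma}

\begin{proof}
For every integer $d\ge1$, \eqref{AB} and monotonicity give
\[
\sigma\<u_{k+d}-u_{k-d},X_{k+d}-X_{k-d}\>-\<u_{k+d}-u_k,X_k-X_{k-d}\>+2\<u_k-u_{k-d},X_k-X_{k-d}\>\ge0 .
\]
Summation over $k$ yields $\<u,m(d\,\cdot)X\>\ge0$, where
\[
m(t)=4\sigma\sin^2t+(2-2\cos t)(2-e^{-it}).
\]
Hence (i) holds for $M(\omega)=\sum_{j\ge0}2^{-jp}m(2^j\omega)$ and every $p\in(1,5/4]$. The following estimates are uniform in $p$, and by symmetry we take $\omega\in(0,\pi]$.

From $|m(t)|\le C\min\{t^2,1\}$ we get $|M(\omega)|\le C\omega^p$. Moreover $\re m(t)\ge2-2\cos t\ge|\im m(t)|$. So $|\arg M|\le\pi/4$, and the term with $2^j\omega\in(\pi/2,\pi]$ shows that $\re M(\omega)\ge2(\omega/\pi)^p$.

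Next, $\im m(t)=2\sin t-\sin2t$. With $s_j=2^{1-j}\sin(2^j\omega)$ and $\vartheta=2^{1-p}$, summation by parts gives
\[
\im M(\omega)=\sum_{j\ge0}\vartheta^j(s_j-s_{j+1})=(1-\vartheta)\sum_{j\ge1}\vartheta^{j-1}(s_0-s_j).
\]
All terms of the last sum are nonnegative, because $|\sin n\omega|\le n\sin\omega$. Suppose that $\omega\le\pi/2$ and let $j_0$ be the least integer with $2^{j_0}\ge2/\sin\omega$. For $j\ge j_0$ we have $s_0-s_j\ge\sin\omega$, so that
\[
\im M(\omega)\ge\vartheta^{j_0-1}\sin\omega\ge2\Big(\frac{\sin\omega}2\Big)^p\ge2\Big(\frac\omega\pi\Big)^p .
\]
Thus $0\le\arg M\le\pi/4$ on $(0,\pi]$, and $\arg M\ge\phi$ on $(0,\pi/2]$, where $\phi\in(0,\pi/4]$ depends only on $\sigma$.

We now fix $p=1+\phi/\pi$. Since $-p(\pi-\omega)/2\le\arg H(\omega)\le0$, the argument of $MH$ lies in $[-\pi/2+\phi/2,\pi/4]$ if $\omega\le\pi/2$, and in $[-5\pi/16,\pi/4]$ otherwise. This proves (ii).
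\end{proof}

Let $K\ge2$, $\Lambda=K\lambda$, $z,\xi_0\in\HH$ and $b=z-G_\Lambda\xi_0$. Put $\delta=K^{-1/p}$ and $N=\lceil C_1/\delta\rceil$, with $C_1\ge1$ to be chosen. Given $\xi_0,\dots,\xi_{k-1}$, we write $u_l=\lambda(A\xi_l-A\xi_0)$ and define a centre $\zeta_k$, a prediction $y_k$ and the prediction error $a_k$ by
\begin{equation}\label{sweep}
\zeta_k=G_\lambda\xi_0+\min\Big\{\frac kN,1\Big\}b-\sum_{l=1}^{k-1}h_{k-l}u_l,\qquad
y_k=\zeta_k-\lambda A\xi_{k-1},\qquad a_k=\|y_k-G_\lambda^{-1}\zeta_k\| .
\end{equation}
The next point $\xi_k$ can be any point with
\begin{equation}\label{acc}
\|G_\lambda\xi_k-\zeta_k\|\le\tau a_k .
\end{equation}

\begin{lemma}\label{sweeplem}
There are $\tau\in(0,1/4]$ and $C_1\ge1$, depending only on $\sigma$, such that \eqref{acc} for $k=1,\dots,2N$ implies the following.
\begin{itemize}
\item[(i)] $\|G_\Lambda\xi_k-z\|\le\|b\|/2$ for some $k\le2N$.
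\item[(ii)] $\big(\sum_{k=1}^{2N}a_k^2\big)^{1/2}+\max_{k\le2N}\|u_k\|\le C\sqrt N\,\|b\|/K$.
\item[(iii)] $\sum_{k=1}^{2N}\|y_k-\xi_{k-1}\|\le C\|b\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $w_k=\max\{0,\min\{k/N,1,3-k/N\}\}\,b$. Let $e_k=G_\lambda\xi_k-\zeta_k$ for $1\le k\le2N$, and $e_k=0$ otherwise. With $X_k=\xi_k-\xi_0$, and $X_k=u_k=0$ for $k\le0$, the definition of $\zeta_k$ reads
\begin{equation}\label{loop}
X+Hu=w+e,\qquad u_k=\lambda\big(A(\xi_0+X_k)-A\xi_0\big)
\end{equation}
for $k\le2N$. Since $h_0=1$ and $G_\lambda$ is bijective, \eqref{loop} determines a unique extension to all $k$.

\emph{Step 1: $u$ and $X$ belong to $\ell^2$.} For $t\in[0,1]$ let $H_t=1-t+tH$, and replace the first equation in \eqref{loop} by $X+H_tu=f$. For every $f$ supported in $\{k\ge1\}$ there is a unique solution supported in this set. Its first $n$ terms depend only on the first $n$ terms of $f$.

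We have $\re(MH)>0$ for $\omega\ne0$, and $H(0)>0$. Hence, for a small $\kappa>0$, the function $\re((M+\kappa)H_t)$ has a positive lower bound independent of $\omega$ and $t$. If $f,u\in\ell^2$, then $\<u,(M+\kappa)X\>\ge0$ by Lemma \ref{mult} and monotonicity. It follows that $\|u\|\le\Gamma\|f\|$, with $\Gamma$ independent of $t$ and $f$.

Call $t$ good if $f\in\ell^2$ always implies $u\in\ell^2$. By \eqref{minty}, $t=0$ is good. Let $t$ be good and $|t'-t|\le1/(2\Gamma K)$. A solution for $t'$ satisfies $X+H_tu=f-(t'-t)(H-1)u$, where $|H-1|\le K$. If $\Pi_n$ denotes truncation after the index $n$, we infer that $\|\Pi_nu\|\le\Gamma\|f\|+\frac12\|\Pi_nu\|$ for all $n$. So $t'$ is good. After finitely many such steps we reach $t=1$.

\emph{Step 2: the energy estimate.} In this step the constants do not depend on $\tau$ or $C_1$. For $1\le k\le2N$ we have $\xi_k-y_k=e_k-(\Delta u)_k$. By \eqref{minty}, $a_k\le\|\xi_k-y_k\|+\|e_k\|\le\|(\Delta u)_k\|+2\tau a_k$. Therefore
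\begin{equation}\label{ae}
a_k\le2\|(\Delta u)_k\|,\qquad\|e\|\le2\tau\|\Delta u\| .
\end{equation}
Let $\mu(\omega)=\min\{1,|\omega|/\delta\}$ and $E=\big\||MH|^{1/2}u\big\|$. Since $|MH|\asymp\mu^p\ge\mu^2$, we have $\|\Delta u\|\le2\|\mu u\|\le CE$. Lemma \ref{mult} and \eqref{loop} give
\[
cE^2\le\<u,MHu\>\le\<u,M(w+e)\>\le E\Big(\big\||M/H|^{1/2}w\big\|+C\|e\|\Big).
\]
By \eqref{ae} we can fix $\tau$ so small that the term containing $e$ is absorbed by the left-hand side. The second difference of $w$ has at most four nonzero terms, each of norm $\|b\|/N$. So $\|\hat w(\omega)\|\le CN\|b\|/(1+N^2\omega^2)$. Using $N\delta\ge C_1\ge1$ and $2p<3$, we obtain
\[
E^2\le C\int_{-\pi}^{\pi}|\omega|^p(\delta+|\omega|)^p\|\hat w(\omega)\|^2d\omega
\le CN^{1-p}\delta^p\|b\|^2\int_\R\frac{|t|^p(1+|t|)^p}{(1+t^2)^2}\,dt\le\frac{CN\|b\|^2}{C_1K^2}.
\]
The bounds $|H|\le K$ and $|H'|\le pK/\delta$ imply $|K-H|\le CK\mu$. Hence the sequence
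\[
\big(G_\Lambda\xi_k-G_\Lambda\xi_0-w_k\big)_k=X+Ku-w=(K-H)u+e
\]
has norm at most $CKE$. We fix $C_1$ so large that this is at most $\frac12\sqrt N\|b\|$.

\emph{Step 3: conclusion.} For the $N$ indices $k\in(N,2N]$ we have $G_\Lambda\xi_0+w_k=z$, which proves (i). By \eqref{minty}, $K\|u_k\|\le\|G_\Lambda\xi_k-G_\Lambda\xi_0\|\le2\sqrt N\|b\|$. Together with \eqref{ae} this proves (ii). Finally,
\[
y_k-\xi_{k-1}=(\Delta X+\Delta u-e)_k,\qquad\Delta X=\Delta w+\Delta e-\Delta Hu .
\]
Since $|1-e^{-i\omega}||H|\le CK\delta\mu$ and $K\delta\ge1$, the sequence $\Delta X+\Delta u-e$ has norm at most $\|\Delta w\|+CK\delta E\le C\|b\|/\sqrt N$. Now (iii) follows from the Cauchy--Schwarz inequality.
\end{proof}

Any initial part of a sequence satisfying \eqref{acc} can be completed by taking $\xi_k=G_\lambda^{-1}\zeta_k$. So (ii) and (iii) also apply to initial parts, and the bound on $a_k$ is available before $\xi_k$ has been computed.

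\subsection{Proof of Proposition \ref{halve}}\label{sec:halve}

Fix $\gamma\in(1/p,1)$. We define $\Halve$ and prove its properties by induction on $\Lambda$. The definition involves a large power of two $K_0$. The constants $C$ below depend neither on $K_0$ nor on $C_0$.

If $b=0$, there is nothing to do. If $\min\{\Lambda,\rho\Lambda/\|b\|\}<K_0$, we perform $\Lambda$ basic steps. This walk has size at most $2\|b\|/\Lambda$, and $\Lambda\le K_0(1+\|b\|/\rho)$. So the statement holds in this case, provided that $C_0\ge K_0$.

Otherwise let $K\ge K_0$ be the largest power of two not exceeding $\min\{\Lambda,\rho\Lambda/\|b\|\}$, and let $\lambda=\Lambda/K$. Then
\begin{equation}\label{Kchoice}
\frac{\|b\|}{\Lambda}\le\frac\rho K,\qquad\lambda\le1+\frac{2\|b\|}\rho,\qquad N\le CK^{1/p}.
\end{equation}
We run the scheme \eqref{sweep}--\eqref{acc} and stop at the first $k$ with $\|G_\Lambda\xi_k-z\|\le\|b\|/2$. Put $\rho'=\rho/250$. If $K_0$ is large, then Lemma \ref{sweeplem}(ii) and \eqref{Kchoice} give
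\begin{equation}\label{small}
a_k\le\lambda\rho',\qquad\|A\xi_{k-1}-A\xi_0\|\le\rho' .
\end{equation}
It remains to describe the walk from $\xi_{k-1}$ to $\xi_k$. We cannot simply jump to the prediction $y_k$, because the residual there may be too large.

Write $y=y_k$ and $\tilde A=A-A\xi_{k-1}$. For a power of two $\ell$, called the level, consider the equation $G_\ell x=y+\ell A\xi_{k-1}$. Its defect is
\[
D_\ell(x)=\|x+\ell\tilde Ax-y\| .
\]
Let $\bar x_\ell$ be its solution and $\alpha_\ell=\|y-\bar x_\ell\|=\ell\|\tilde A\bar x_\ell\|$. Then $\alpha_\lambda=a_k$, and \eqref{acc} means that $D_\lambda(\xi_k)\le\tau\alpha_\lambda$. Monotonicity and the Cauchy--Schwarz inequality give $(\alpha_\ell-\alpha_{\ell'})(\alpha_\ell/\ell-\alpha_{\ell'}/\ell')\le0$. Thus $\alpha_\ell$ is nondecreasing and $\alpha_\ell/\ell$ is nonincreasing in $\ell$. By \eqref{minty},
\begin{equation}\label{compare}
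\big|\,\|x-y\|-\alpha_\ell\big|\le D_\ell(x),\qquad\ell\|\tilde Ax\|\le\alpha_\ell+D_\ell(x).
\end{equation}
The numbers $\alpha_\ell$ occur only in the analysis. The walk has two parts.

\emph{Descent.} Start at $x=\xi_{k-1}$, with the least level $\ell$ such that $\|x-y\|\le4\ell\rho'$. At the beginning of each level we shall have
\[
\|x-y\|\le4\ell\rho',\qquad\|\tilde Ax\|\le3\rho' .
\]
This implies $D_\ell(x)\le7\ell\rho'$ and $\alpha_\ell\le11\ell\rho'$. Perform $3\ell$ basic steps at level $\ell$. They have length at most $7\rho'$, they keep $\|\tilde Ax\|\le17\rho'$, and they end with $D_\ell(x)\le\ell\rho'$. There are three cases.
\begin{itemize}
\item If $\|x-y\|>2\ell\rho'$, the descent ends. Then $\alpha_\ell>\ell\rho'\ge D_\ell(x)$ by \eqref{compare}, and $\ell<\lambda$ by \eqref{small}.
\item If $\|x-y\|\le2\ell\rho'$ and $\ell>1$, then $\|\tilde Ax\|\le3\rho'$, and we continue at level $\ell/2$.
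\item If $\|x-y\|\le2\rho'$ and $\ell=1$, we step to $y$ and the descent ends. Here $\|\tilde Ay\|\le5\rho'$ and $D_1(y)=\|\tilde Ay\|\le\|\tilde A\bar x_1\|+\|y-\bar x_1\|=2\alpha_1$.
\end{itemize}
So the descent takes at most $7+3\|y_k-\xi_{k-1}\|/\rho'$ steps, and it ends at a level $\ell\le\lambda$ with
\begin{equation}\label{inv}
D_\ell(x)\le2\alpha_\ell,\qquad\alpha_\ell\le11\ell\rho' .
\end{equation}

\emph{Ascent.} If \eqref{inv} holds, then $D_{2\ell}(x)\le2D_\ell(x)+\|x-y\|\le7\alpha_\ell\le7\alpha_{2\ell}$. As long as $\ell<\lambda$, we double $\ell$ and call $\Halve(\ell,y+\ell A\xi_{k-1},\rho')$ twice, which restores \eqref{inv}. At level $\lambda$ we make $\lceil\log_2(2/\tau)\rceil$ further calls. The resulting point $\xi_k$ satisfies \eqref{acc}. All these calls have $\ell\le\lambda<\Lambda$, so the induction hypothesis applies to them.

\emph{Size.} Each call in the ascent starts with $D_\ell(x)\le7\alpha_\ell\le77\ell\rho'$. Hence it starts with $\|\tilde Ax\|\le88\rho'$, by \eqref{compare}, and has size at most $155\rho'$. In view of \eqref{small}, the whole walk has size at most $244\rho'\le\rho$.

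\emph{Number of steps.} By Lemma \ref{sweeplem}(iii), all descents together take at most
\begin{equation}\label{desc}
C\Big(\frac{\|b\|}{\rho}+N\Big)\le C\Big(\frac{\|b\|}\rho+\Lambda^\gamma\Big)
\end{equation}
steps. At the levels of the $k$-th ascent we have $\alpha_\ell/\rho\le\min\{a_k/\rho,\ell\}$. We use the first bound at the highest $\log_2K$ levels and the second bound at the others. By the induction hypothesis, this ascent takes at most
\[
CC_0\sum_\ell\Big(\frac{\alpha_\ell}\rho+\ell^\gamma\Big)\le CC_0\Big(\frac{a_k}\rho\log K+\frac\lambda K+\lambda^\gamma\Big)
\]
steps. Lemma \ref{sweeplem}(ii) gives $\sum_ka_k\le CN\|b\|/K$. With \eqref{Kchoice}, all ascents together take at most
\[
CC_0\Big(K^{1/p-1}\log K\;\frac{\|b\|}\rho+K^{1/p-\gamma}\Lambda^\gamma\Big)
\]
steps. We fix $K_0$ so large that this is at most $\frac12C_0(\|b\|/\rho+\Lambda^\gamma)$ for all $K\ge K_0$. Then we take $C_0\ge K_0$ at least twice the constant on the right of \eqref{desc}. This closes the induction.\qed

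\section{Optimality of the rate}

In this section $A=\nabla f$ with $f$ convex, and we normalize $L=R=1$. We allow the method to use the values $f(x_0),\dots,f(x_{k-1})$ as well. No linearity, continuity or span condition is imposed on it.

\begin{theorem}\label{lower}
Let $\HH$ be infinite dimensional and let $(r_k)$ be a positive sequence with
\begin{equation}\label{rcond}
\liminf_{N\to+\infty}\frac{1}{\sqrt{\log N}}\sum_{k=0}^Nr_k=0 .
\end{equation}
For every explicit method there is a convex function $f:\HH\to\R$, with $1$-Lipschitz gradient and with a minimizer of norm at most $1$, such that
\[
\limsup_{k\to+\infty}\frac{\|\nabla f(x_k)\|}{r_k}=+\infty .
\]
Condition \eqref{rcond} holds in particular if $r_k=o(1/(k\sqrt{\log k}))$.
\end{theorem}

\begin{proof}
The last assertion follows from $\sum_{k=2}^N1/(k\sqrt{\log k})\sim2\sqrt{\log N}$. We construct $f$ while the method is running.

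\emph{Rules of the construction.} We maintain a finite family of affine functions, called pieces, and denote their maximum by $\varphi$. When the method asks for the point $x_k$, we may first add pieces. Then we put $P_k=\prox_\varphi(x_k)$ and $\nu_k=\varphi(P_k)$. We answer with the gradient $x_k-P_k$ and the value $\nu_k+\frac12\|x_k-P_k\|^2$ of the Moreau envelope of $\varphi$. Note that $x_k-P_k$ is a convex combination of the gradients of the pieces.

Each piece added at time $k$ comes with a weight $a_e>0$ and a \emph{fresh} unit vector $e$, orthogonal to $x_0,\dots,x_k$ and to all earlier fresh vectors. The gradient of the piece is a nonzero multiple of $e$ plus a combination of earlier fresh vectors. Hence $e$ is orthogonal to $P_0,\dots,P_{k-1}$, and the gradients of the pieces are linearly independent. We shall respect three rules.
\begin{itemize}
\item[(a)] $\nu_k>0$ for all $k$.
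\item[(b)] A piece added at time $k$ has value at most $\nu_l$ at $P_l$, for all $l<k$.
\item[(c)] $\sum_ea_e^2\le1$, and every piece is nonpositive at $y=\sum_ea_ee$.
\end{itemize}
At the end, let $\varphi_\infty$ be the supremum of $0$ and of all pieces. This function is proper, convex and lower semicontinuous, and $y$ minimizes it. It majorizes the function $\varphi$ used at time $k$, and by (a) and (b) the two agree at $P_k$. Hence $\prox_{\varphi_\infty}(x_k)=P_k$. The Moreau envelope $f$ of $\varphi_\infty$ therefore reproduces all answers. It is convex, has a $1$-Lipschitz gradient and is minimized at $y$, see \cite{BC}.

We proceed in epochs $s=1,2,\dots$. Epoch $s$ will contribute at most $4^{-s}$ to $\sum_e a_e^2$ and will end at a time $k$ with
\begin{equation}\label{goal}
\|x_k-P_k\|>s\,r_k .
\end{equation}
This will prove the theorem.

\emph{A trial run.} Let $k_1$ be the first time of epoch $s$. Let $\kappa>0$ be the distance from $0$ to the convex hull of the gradients of the existing pieces, with $\kappa=+\infty$ if $s=1$. For an integer $N$ put
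\[
\Sigma=\sum_{k=0}^Nr_k,\qquad n=\Big\lfloor\frac12\log_2N\Big\rfloor,\qquad a=\frac{2^{-s}}{\sqrt{n+2}},\qquad c_i=N^{-1/4}2^{-i}.
\]
By \eqref{rcond} we can choose $N>k_1$ such that
\begin{equation}\label{Nchoice}
c_1\le\min\Big\{\kappa,\ \frac a4,\ \min_{l<k_1}\nu_l\Big\},\qquad
\frac{s\Sigma}{N-k_1}<\frac{N^{-3/4}}2,\qquad16s\Sigma<\frac{na}4 .
\end{equation}
The epoch will use at most $n+2$ fresh vectors, all of weight $a$.

At times $k_1<k_2<\cdots$ we add the pieces $\psi_i(x)=c_i(a-\<e_i,x\>)$, with $e_i$ fresh. They vanish at $y$. Once $\psi_i$ is present, we have
\begin{equation}\label{coord}
0\le\<e_i,P_k-x_k\>\le c_i .
\end{equation}
In particular $\nu_{k_i}\ge c_i(a-c_i)\ge c_{i+1}a$. We let $k_{i+1}$ be the first time after $k_i$ at which the current family would give $\nu_k<c_{i+1}a$, and $k_{i+1}=+\infty$ if there is no such time. At time $k_{i+1}$ we add $\psi_{i+1}$ before answering. Rule (a) is clear. Rule (b) holds because $\psi_i(P_l)=c_ia\le\nu_l$ for $l<k_i$.

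At time $k_{i+1}$ the proximal point $P$ for the previous family satisfies $\psi_i(P)<c_ia/2$. Since \eqref{coord} holds for $P$ as well, we get
\begin{equation}\label{travel}
\<e_i,x_{k_{i+1}}\>\ge\frac a2-c_i\ge\frac a4,\qquad\text{whereas}\quad\<e_i,x_l\>=0\ \text{ for }l\le k_i .
\end{equation}
The vectors $e_1,\dots,e_i$ are orthonormal, and they are orthogonal to the gradients from earlier epochs. By the Cauchy--Schwarz inequality,
\begin{equation}\label{floor}
\|x_k-P_k\|\ge\big(\kappa^{-2}+c_1^{-2}+\dots+c_i^{-2}\big)^{-1/2}\ge\frac{c_i}2\qquad\text{for }k_i\le k<k_{i+1}.
\end{equation}
We stop the trial at time $\min\{N,k_{n+1}\}$. We now select a time $k$ at which the epoch ends, and we discard everything that happened after it.

\emph{Case 1: $k_{n+1}>N$.} By \eqref{floor}, $\|x_k-P_k\|\ge c_n/2\ge N^{-3/4}/2$ for $k_1\le k\le N$. One of these indices has $r_k\le\Sigma/(N-k_1)$, and it satisfies \eqref{goal} by \eqref{Nchoice}.

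\emph{Case 2: $k_{n+1}\le N$.} For $i\le n$ and $k_i<k\le k_{i+1}$ put
\[
t_k=\max_{l<k}\<e_i,x_l\>\ge0,\qquad\Delta_k=\max\{\<e_i,x_k\>-t_k,0\}.
\]
By \eqref{travel} these numbers $\Delta_k$ add up to at least $na/4$. By \eqref{Nchoice} there are $i$ and $k$ as above with $\Delta_k>16sr_k$. If $\Delta_k\le4c_i$, then \eqref{floor} gives $\|x_k-P_k\|\ge c_{i+1}/2\ge\Delta_k/16$, and \eqref{goal} holds.

Suppose that $\Delta_k>4c_i$. We return to the moment at which $x_k$ was asked for. We add $\psi_{i+1}$, with a vector $e_{i+1}$ which is fresh at this time, together with the wall
\[
\psi(x)=W\big(\<e_i-e',x\>-t_k-c_i\big),
\]
where $e'$ is fresh and $W>0$. The wall is nonpositive at $y$. By \eqref{coord} it is also nonpositive at $P_l$ for $l<k$. Moreover $\psi_{i+1}(P_l)=c_{i+1}a\le\nu_l$ for $l<k$. So (b) and (c) are respected. The new proximal point satisfies $\<e_{i+1},P_k\>\le c_{i+1}$, hence $\nu_k\ge\psi_{i+1}(P_k)>0$, which is (a).

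Let $y'$ be the sum of the terms $a_ee$ introduced so far. Since $\varphi(y')\le0$, we have $\psi(P_k)\le\nu_k\le\frac12\|x_k-y'\|^2$, and this bound does not depend on $W$. For $W$ large enough we obtain $\<e_i-e',P_k\>\le t_k+2c_i$. On the other hand $\<e_i-e',x_k\>=t_k+\Delta_k$. Therefore
\[
\sqrt2\,\|x_k-P_k\|\ge\Delta_k-2c_i>\frac{\Delta_k}2>8sr_k,
\]
and \eqref{goal} holds again.
\end{proof}

\begin{remark}
The bound in Theorem \ref{upper}(ii) contains the parameter $R$ of the method, and no method can replace it by $\|x^*\|$. More precisely, suppose that an explicit method satisfies $\|\nabla f(x_k)\|\le r_k\|x^*\|$ for all $k$ and all convex $f$ which have a $1$-Lipschitz gradient and a minimizer. Then $\limsup_kkr_k\ge1/2$.

To see this, run the method on $-\<e,\cdot\>$, where $\|e\|=1$, and put $t_k=\max_{l\le k}\<e,x_l\>$. The function
\[
-\<e,x\>+\tfrac12\max\{\<e,x\>-t_k,0\}^2
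\]
produces the same points $x_0,\dots,x_{k+1}$, and its minimal norm minimizer has norm $D_k=t_k+1$. The bounds at $x_k$ and at $x_{k+1}$ give $1\le r_kD_k$ and $D_{k+1}-D_k-1\le r_{k+1}D_k$. Hence $(1-r_{k+1})D_{k+1}\le(1+r_{k+1})D_k$. If $kr_k\le\theta<1/2$ for large $k$, then $D_k=\mathcal O(k^{2\theta})$, which contradicts $r_kD_k\ge1$.

A linear scheme with prescribed coefficients, such as a discretization of \eqref{DS} started at rest at the origin, is invariant under $f\mapsto t^2f(\cdot/t)$. Its worst-case residual is therefore proportional to $\|x^*\|$ and cannot be $o(1/k)$. Thus the feedback used in our algorithm is necessary.
\end{remark}

\section{Application to optimization problems with linear constraints}\label{sec:appl}

Let $\GG$ be another real Hilbert space, $B:\HH\to\GG$ a nonzero bounded linear operator and $b\in\GG$. We consider
\begin{equation}\label{P}\tag{P}
\min_{x\in\HH}f(x)\quad\text{subject to}\quad Bx=b,
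\end{equation}
where $f$ is proper, lower semicontinuous and $\mu$-strongly convex. We suppose that \eqref{P} has a solution $\bar x$ which admits a Lagrange multiplier, and we denote by $y^*$ the multiplier of minimal norm. For $y\in\GG$ the Lagrangian $f+\<y,B\cdot-b\>$ has the unique minimizer $x(y)=\nabla f^*(-B^*y)$. A \emph{dual method}, such as the method of Uzawa, generates multipliers $y_k$ from the constraint violations $Bx(y_l)-b$, $l<k$, starting at $y_0=0$. In other words, it is an explicit method for the operator
\[
Ay=b-Bx(y).
\]
This is the gradient of the convex function $f^*(-B^*\cdot)+\<b,\cdot\>$. It is Lipschitz with constant $\|B\|^2/\mu$, and its zeros are the Lagrange multipliers \cite{BC}.

\begin{theorem}\label{appl}
Let $(y_k)$ be the trajectory of the algorithm for this operator, with $R\ge\|y^*\|$, and let $x_k=x(y_k)$. Then:
\begin{itemize}
\item[(i)] $x_k\to\bar x$ and $y_k\to y^*$ strongly.
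\item[(ii)] $\|Bx_k-b\|$ and $|f(x_k)-f(\bar x)|$ are of order $\mathcal O(1/(k\sqrt{\log k}))$.
\end{itemize}
Moreover, let $\HH=\GG$ be infinite dimensional and let $(r_k)$ be a positive sequence satisfying \eqref{rcond}. Then for every dual method there is a problem \eqref{P} with $\mu=\|B\|=1$ and $\|y^*\|\le1$ on which $\|Bx_k-b\|\ne\mathcal O(r_k)$.
\end{theorem}

\begin{proof}
Statement (i) and the rate for $\|Bx_k-b\|$ follow from Theorem \ref{upper} and the continuity of $x(\cdot)$. For the function values we argue as in \cite{CL}. Since $-B^*y_k\in\partial f(x_k)$ and $-B^*y^*\in\partial f(\bar x)$,
\[
-\<y^*,Bx_k-b\>\le f(x_k)-f(\bar x)\le-\<y_k,Bx_k-b\>,
\]
and $(y_k)$ is bounded. For the last statement, let $g$ be the function provided by Theorem \ref{lower} and take $f=g^*$, $B=-\id$ and $b=0$. Then $f$ is $1$-strongly convex and $A=\nabla g$.
\end{proof}

\end{document}
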